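# Empirical Chaining: Optimal Sequence-Dependent Regret for Online Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Rademacher complexity of a sequence of instances is the smallest regret that an online classifier can guarantee when it sees the instances in advance. Foster, Rakhlin and Sridharan (2017) asked when a learner without this knowledge can match it on every sequence up to a factor, and what the best factor is. In this work, we answer both questions for binary classes of finite VC dimension. We convert any mistake-bounded learner into online covers whose complexity is controlled by the ordinary packing numbers of the realized sequence. For Littlestone dimension $L$, chaining these covers gives regret at most $O(L)$ times the empirical entropy integral. Relative to the empirical Rademacher complexity, the factor over $T$ rounds is $O\big(L\ln(1+\sqrt{\ln(eT/L)/L})\big)$, and a matching lower bound holds for all $1\le L\le T$. For long horizons the optimal factor is thus of order $L\ln\ln T$, whereas standard tools give $\sqrt{L\ln T}$. Finally, we prove a trichotomy: for every nontrivial class of finite VC dimension, the best factor is $\Theta(1)$, $\Theta(\ln\ln T)$ or $\Theta(\sqrt T)$, and we characterize each case combinatorially.

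## 1 Introduction

Online classification is a basic model of learning without distributional assumptions. A learner receives instances one at a time, predicts their labels, and is compared with the best function in a class $\mathcal F$. The worst case is well understood: for Littlestone dimension $L$ and horizon $T\ge L$, the minimax regret is of order $\sqrt{LT}$ (Ben-David et al., 2009; Alon et al., 2021). This rate is set by the hardest sequence of instances. On many other sequences, the functions in the class disagree rarely or form a few clusters, and much smaller regret is possible.

The natural benchmark for an individual sequence is its empirical Rademacher complexity. It equals the minimax regret of a learner that is shown all the instances before the first round (Cesa-Bianchi et al., 1997; Cesa-Bianchi and Lugosi, 1999). Foster et al. (2017) asked when an ordinary online learner can guarantee regret at most $D(\mathcal F,T)$ times this benchmark on every sequence, what the best factor $D(\mathcal F,T)$ is, and when the strategy can be computed efficiently. For linear classes, they connected these questions to martingale inequalities in Banach spaces and obtained generalizations of AdaGrad (Duchi et al., 2011).

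For a general class, this connection leaves a martingale inequality to be proved or refuted, and it does not determine the factor from the usual combinatorial parameters. Applied to a finite class, the Banach space bounds give a factor $O(\ln|\mathcal F|)$ and an additive logarithmic term. For infinite Littlestone classes, a routine combination of the experts of Ben-David et al. (2009) with a second-order regret bound gives the factor $O(\sqrt{L\ln T})$. To our knowledge, the correct dependence on the horizon was unknown even for $L=1$.

In this work, we determine the optimal factor. The obstacle is that a cover of the class on the realized sequence is available only in hindsight. We instead grow a tree of copies of a mistake-bounded learner, and let a node branch only after some function has disagreed with it many times. A small set of counterexamples then accounts for that function and all of its neighbors. Consequently, the functions that trigger branching form a packing, and the packing number bounds the degree of the tree. Chaining these trees across scales yields the Empirical Chaining algorithm. Its regret is at most $O(\Gamma(L,T))$ times the empirical Rademacher complexity, where

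$$
\Gamma(L,T)=\begin{cases}\sqrt{L\Lambda},&\Lambda\le L,\\ L\big(1+\ln(\Lambda/L)\big),&\Lambda>L,\end{cases}
\qquad \Lambda=\ln(eT/L).
$$

We then show that $\Gamma(L,T)$ cannot be improved for any $L\le T$. The adversary runs elimination tournaments on random labels. The winner gains the same amount in every stage, while the Rademacher complexity of the resulting sequence is only as large as the gain from one stage.

In summary, the dependence on the horizon is doubly logarithmic, and it is already unavoidable for the class of singletons. Our two constructions also give the growth rate of $D(\mathcal F,T)$ for each individual class of finite VC dimension. These are exactly the binary classes for which the benchmark is uniformly sublinear.

## 2 Empirical and Combinatorial Complexity Measures

In this section, we introduce the complexity measures and state the classical results that we use. Throughout, $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ has at least two elements, and $f_0\in\mathcal F$ is a fixed reference function. The symbols $c,C$ denote positive universal constants whose values may change from line to line.

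### 2.1 Empirical Complexity

Fix instances $x_1,\dots,x_T$, possibly with repetitions. With independent uniform signs $\epsilon_t$, their *empirical Rademacher complexity* is

$$
\rho=\rho(x_{1:T})=\mathbb E\max_{f\in\mathcal F}\sum_{t=1}^T\epsilon_tf(x_t).
$$

Let $d_t(f,f')=|\{s\le t:f(x_s)\ne f'(x_s)\}|$, and let $\Delta_t=\max_{f,f'}d_t(f,f')$ be the diameter after $t$ rounds. Write $\Delta=\Delta_T$. The *packing number* $M(r)$ is the largest size of a subset of $\mathcal F$ whose distinct members satisfy $d_T>r$. The *empirical entropy integral* is

$$
\mathcal I=\int_0^{\sqrt\Delta}\sqrt{\ln M(s^2)}\,ds .
$$

For any $f,f'$, we have $\rho\ge\frac12\mathbb E|\sum_t\epsilon_t(f-f')(x_t)|$. Khintchine's inequality $\mathbb E|\sum_t\epsilon_ta_t|\ge\|a\|_2/\sqrt2$ (Szarek, 1976) therefore gives

$$
\Delta\le8\rho^2. \tag{1}
$$

We also use Sudakov minoration for Bernoulli processes (Talagrand, 2014, Chapter 5). If the distinct elements of a nonempty set $A\subseteq\{0,1\}^n$ differ in at least $r>0$ coordinates, then

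$$
\min\big\{r,\sqrt{r\ln|A|}\big\}\le C\,\mathbb E\max_{a\in A}\sum_{t=1}^n\epsilon_ta_t. \tag{2}
$$

### 2.2 VC Dimension

Let $v\ge1$ be the VC dimension of $\mathcal F$, assumed finite. The class has at most $(n+1)^v$ patterns on any $n$ points (Sauer, 1972).

The net theorem of Haussler and Welzl (1987) provides a universal constant $c_0$ with the following property. For every family of subsets of a finite nonempty set $E$ with VC dimension at most $v$, some $S\subseteq E$ with $|S|\le c_0v$ meets every member of size at least $|E|/2$. We call $S$ a *net*.

Let $\mathrm{DIS}$ be the set of points on which some two functions of $\mathcal F$ disagree, and suppose that $x_t\in\mathrm{DIS}$ in exactly $n$ rounds. Haussler (1995) gives $\ln M(r)\le Cv\ln(2n/r)$ for $0<r\le n$. Together with the entropy bound of Dudley (1967), this yields

$$
\rho\le C\mathcal I,\qquad \mathcal I\le C\sqrt{vn}. \tag{3}
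$$

### 2.3 Littlestone Dimension

The Littlestone dimension $\mathrm{Ldim}(\mathcal F)$ is the supremum of the depths $n$ for which there are points $x_t(y_{1:t-1})$, $t\le n$, such that every $y\in\{0,1\}^n$ has some $f\in\mathcal F$ with $f(x_t(y_{1:t-1}))=y_t$ for all $t$. It is at least $v$.

A deterministic learner has *mistake bound* $L$ if it errs at most $L$ times on every sequence labeled by a member of $\mathcal F$. Such a learner exists if and only if $\mathrm{Ldim}(\mathcal F)\le L$ (Littlestone, 1988).

## 3 Online Prediction with Chained Covers

In this section, we define the problem and give a template regret bound for arbitrary families of experts.

### 3.1 Online Prediction and the Optimal Factor

**Protocol.** In round $t=1,\dots,T$, the learner receives $x_t$, predicts $\hat y_t\in[0,1]$, and then observes a convex $1$-Lipschitz loss $\ell_t:[0,1]\to\mathbb R$. It knows $\mathcal F$ and $T$. Its regret is

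$$
R(T)=\sum_{t=1}^T\ell_t(\hat y_t)-\min_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(x_t)).
$$

In classification, $\ell_t(u)=|u-y_t|$ for a label $y_t\in\{0,1\}$. This is the error probability of a learner that outputs $1$ with probability $u$.

**Definition 1 (Optimal Factor).** $D(\mathcal F,T)$ is the infimum of all $D\ge0$ for which some learner guarantees $R(T)\le D\,\rho(x_{1:T})$ in classification, for all $x_{1:T}$ and all $y_{1:T}$.

The classification loss is affine on $[0,1]$, so allowing randomized learners and expected regret does not change $D(\mathcal F,T)$. Our lower bounds use this loss, and our upper bounds hold for all convex $1$-Lipschitz losses.

### 3.2 Chained Online Covers

An *expert* is a rule that outputs $p_t\in\{0,1\}$ as a function of $x_{1:t}$. For $k=0,\dots,m$, fix a finite indexed family $\mathcal P_k$ of experts, positive weights $w_k$ on it with sum at most one, and an integer radius $n_k\ge1$. Assume that every expert in $\mathcal P_m$ always outputs $f_0(x_t)$.

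Following Gaillard and Gerchinovitz (2015), we learn the differences between consecutive levels separately and add the results. For $k<m$, set $B_k=n_k+n_{k+1}$. For a pair $a=(p,p')\in\mathcal P_k\times\mathcal P_{k+1}$, let $\delta_{a,t}=p_t-p'_t$ if the two experts have disagreed in fewer than $B_k$ earlier rounds, and let $\delta_{a,t}=0$ otherwise. Define

$$
W_{a,0}=w_k(p)w_{k+1}(p'),\qquad \lambda_a=1+\ln\frac1{W_{a,0}},\qquad \eta_a=\min\Big\{\frac12,\sqrt{\frac{\lambda_a}{B_k}}\Big\}.
$$

In round $t$, the learner computes

$$
z_t^k=\sqrt{B_k}\sum_{a\in\mathcal P_k\times\mathcal P_{k+1}}\eta_aW_{a,t-1}\delta_{a,t},\qquad z_t=f_0(x_t)+\sum_{k<m}z_t^k, \tag{4}
$$

and predicts the point $\hat y_t\in[0,1]$ nearest to $z_t$. It then takes a subgradient $\ell_t'\in[-1,1]$ of $\ell_t$ at $\hat y_t$ and updates

$$
g_t=\ell'_t\,\mathbf 1\{\ell_t'\cdot(z_t-\hat y_t)\ge0\},\qquad W_{a,t}=W_{a,t-1}(1-\eta_ag_t\delta_{a,t}). \tag{5}
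$$

The weight update is the Prod rule of Cesa-Bianchi et al. (2007), used as an unnormalized betting strategy as in Orabona and Pál (2016). The modified gradient is a standard device for handling constraints (Cutkosky, 2020).

**Proposition 1.** *Fix any sequence of instances and losses. Let $\mathcal K$ be the set of $k<m$ such that some expert in $\mathcal P_k$ or $\mathcal P_{k+1}$ differs from $f_0$ on this sequence. Suppose that $f\in\mathcal F$ and $p^k\in\mathcal P_k$ satisfy $\sum_t|p_t^k-f(x_t)|\le n_k$ for all $k$, and put $a_k=(p^k,p^{k+1})$. Then*

$$
\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(f(x_t))\big)\le\sum_{t=1}^T|p^0_t-f(x_t)|+3\sum_{k\in\mathcal K}\min\Big\{B_k,\sqrt{B_k\lambda_{a_k}}\Big\}.
$$

The proof is in Appendix A. The experts $p^k$ may be chosen in hindsight. It therefore suffices to construct families in which every function has a nearby expert of large weight.

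## 4 Deriving the Empirical Chaining Algorithm

In this section, we construct such families from a deterministic learner $\mathcal A$ with mistake bound $L$. Recall that $1\le v\le L$.

### 4.1 Online Covers from Empirical Packings

Fix an integer scale $r\ge1$. The scale stays inactive as long as $\Delta_t\le Lr$, a condition that can be checked once $x_t$ is revealed. In the first round $t$ with $\Delta_t>Lr$, we create the root of a tree and give it birth time $t-1$.

Each node $u$ has a birth time $b(u)$, a record $\sigma_u$ of labeled examples, and a set $S_u$ of marked rounds, which is initially empty. The root has the empty record. Let $h_u$ be the predictor of $\mathcal A$ after processing $\sigma_u$, and let $V_u$ be the set of functions in $\mathcal F$ consistent with $\sigma_u$. For $f\in V_u$, put

$$
E_t(u,f)=\{s:b(u)<s\le t,\ f(x_s)\ne h_u(x_s)\}.
$$

We say that $f\in V_u$ is *unresolved* at $u$ if $|E_t(u,f)|\ge2r$ and $E_t(u,f)\cap S_u=\emptyset$.

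**Growth rule.** At the end of round $t$, repeat the following at each node $u$ until no function is unresolved there.

1. Choose an unresolved $f$, called a *witness*, and let $E=E_t(u,f)$.
2. Choose a net $S\subseteq E$ for the sets $\{s\in E:f'(x_s)=f(x_s)\}$, $f'\in\mathcal F$, and add $S$ to $S_u$.
3. For each $s\in S$, create a child with birth time $t$. Its record is $\sigma_u$ followed by $(x_s,1-h_u(x_s))$.

All choices follow a fixed rule, and children are numbered $1,2,\dots$ in order of creation. The family in step 2 has VC dimension at most $v$, because a shattered set of rounds corresponds to distinct points shattered by $\mathcal F$.

Every new record is consistent with its witness, and $\mathcal A$ errs on every example in it. Hence the tree has depth at most $L$. At a node $u$ of depth $L$, every $f\in V_u$ equals $h_u$, since otherwise $\mathcal A$ could be forced to err once more. The next lemma bounds the degree.

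**Lemma 1.** *Any two witnesses chosen at the same node have $d_T$-distance greater than $r$. Consequently, the growth rule terminates, and by the end of round $t$ a node $u$ has at most $\min\{c_0vM(r),\,t-b(u)\}$ children.*

*Proof.* Let $f$ be a witness at $u$, with sets $E$ and $S$, and let $f'\in V_u$ satisfy $d_T(f,f')\le r$. Then $f'$ agrees with $f$ in at least $|E|-r\ge|E|/2$ rounds of $E$. The net contains one such round $s$, and $f'(x_s)=f(x_s)\ne h_u(x_s)$. From this moment on, $s$ lies in both $S_u$ and $E_t(u,f')$, so $f'$ cannot be a later witness at $u$.

Thus there are at most $M(r)$ witnesses, and each creates at most $c_0v$ children. Moreover, each new net is disjoint from the current $S_u$, so the children correspond to distinct rounds in $(b(u),t]$. ∎

We next turn the tree into a family of experts that is indexed in advance. For $\mathbf j=(j_1,\dots,j_L)\in\{0,\dots,T\}^L$, expert $\mathbf j$ outputs $f_0(x_t)$ while the scale is inactive. Afterwards, it walks down the current tree from the root, taking child $j_1$, then child $j_2$, and so on. It stops when it has no next index, the next index is zero, or the required child does not yet exist. It outputs $h_u(x_t)$ for the node $u$ at which it stops. Its weight is

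$$
w(\mathbf j)=\prod_{i=1}^L\frac1{(j_i+1)(j_i+2)} .
$$

These weights sum to at most one. Define the nonincreasing function

$$
H(r)=\ln\big(2+\min\{c_0vM(r),\,T/L\}\big).
$$

**Lemma 2.** *On every sequence, each $f\in\mathcal F$ has an expert $\mathbf j$ at scale $r$ that disagrees with it in at most $3Lr$ rounds and satisfies $\ln(1/w(\mathbf j))\le2LH(r)$.*

*Proof.* While the scale is inactive, $f_0$ and $f$ disagree at most $Lr$ times. If the scale never becomes active, take $\mathbf j=0$.

Otherwise, let $u_0$ be the root. Given $u_{i-1}$, let $u_i$ be its first child with $f\in V_{u_i}$, and let $j_i$ be the number of that child. If no such child is ever created, end the path and set the remaining indices to zero. The path has depth at most $L$. Expert $\mathbf j$ uses $h_{u_i}$ in rounds $b(u_i)<t\le b(u_{i+1})$, and it uses the last node until round $T$.

Suppose that $|E_t(u_i,f)|$ reaches $2r$ in round $t$. After the growth rule has been applied, $f$ is not unresolved, so $E_t(u_i,f)$ contains a marked round. The corresponding child is consistent with $f$, and hence $u_{i+1}$ exists with $b(u_{i+1})\le t$. Each node on the path therefore contributes at most $2r$ disagreements, and a node of depth $L$ contributes none. The total is at most $Lr+2Lr$.

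By Lemma 1, each nonzero index satisfies $j_i\le c_0vM(r)$ and $j_i\le b(u_i)-b(u_{i-1})$. The latter bounds sum to at most $T$. Concavity of the logarithm now gives

$$
\ln\frac1{w(\mathbf j)}\le2\sum_{i=1}^L\ln(2+j_i)\le2L\ln\Big(2+\frac1L\sum_{i=1}^Lj_i\Big)\le2LH(r).\qquad∎
$$

**Remark 1.** Ben-David et al. (2009) index their experts by the rounds in which the underlying learner errs. Alon et al. (2021) obtain fractional covers by correcting the learner in randomly selected rounds. In both cases, the complexity bound is independent of the realized instances. Here an expert is indexed by the ranks of its corrections among those that the data have made necessary, and Lemma 1 bounds these ranks by an ordinary packing number.

### 4.2 Regret Analysis across Scales

We use the scales $r=2^k$ for $k=0,\dots,m=\lceil\log_2T\rceil$, with radii $n_k=3L2^k$. The top scale never becomes active, as Section 3.2 requires. This gives Algorithm 1.

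---

**Algorithm 1: Empirical Chaining**

**Input:** class $\mathcal F$, reference function $f_0$, learner $\mathcal A$ with mistake bound $L$, horizon $T$.

**For** $t=1,\dots,T$:

1. Receive $x_t$, and create the root of every scale $r$ with $\Delta_{t-1}\le Lr<\Delta_t$.
2. Evaluate the experts, compute $z_t$ by (4), and predict its projection $\hat y_t$ onto $[0,1]$.
3. Receive $\ell_t$ and update the weights by (5).
4. Apply the growth rule at every active scale.

---

Apply Proposition 1 with the experts from Lemma 2. At scale $r=2^k$, we have $B_k=9Lr$ and $\lambda_{a_k}\le1+4LH(r)\le6LH(r)$. If $Lr\ge\Delta$, then scales $r$ and $2r$ both stay inactive, so $k\notin\mathcal K$. The residual $\sum_t|p_t^0-f(x_t)|$ is at most $\Delta$ when $\Delta\le L$, and at most $3L$ otherwise. Therefore

$$
R(T)\le3\sqrt{L\Delta}+27L\sum_{r<\Delta/L}\min\big\{r,\sqrt{rH(r)}\big\}, \tag{6}
$$

where $r$ ranges over $1,2,4,\dots$. We use two estimates on $H$. Since $v\le L$,

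$$
H(r)\le\ln(2+c_0v)+\ln M(r)\le CL+\ln M(r). \tag{7}
$$

If $L\le T$, we also have

$$
H(r)\le\ln(3T/L)\le2\Lambda. \tag{8}
$$

We first compare (6) with the entropy integral. The term $CL$ in (7) produces a geometric sum, which contributes at most $CL\sqrt\Delta$. For the other term, monotonicity of $M$ gives

$$
\sqrt{r\ln M(r)}\le4\int_{\sqrt{r/2}}^{\sqrt r}\sqrt{\ln M(s^2)}\,ds,
$$

and these intervals do not overlap. Finally, $M(s^2)\ge2$ for $s^2<\Delta$, so $\sqrt{\Delta\ln2}\le\mathcal I$. Hence $R(T)\le CL\,\mathcal I$.

We next compare (6) with $\rho$, assuming $L\le T$. By (1), the first term is at most $C\sqrt L\rho$, and every scale in the sum satisfies $r<8\rho^2/L$. By (8), for any $r_*\ge0$, the scales $r\le r_*$ together contribute at most $CL\sqrt{r_*\Lambda}$. Taking $r_*=8\rho^2/L$ gives $R(T)\le C\sqrt{L\Lambda}\,\rho$, which is the desired bound when $\Lambda\le L$.

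If $\Lambda>L$, take $r_*=8\rho^2/\Lambda$. The scales up to $r_*$ contribute at most $CL\rho$, and at most $1+\log_2(\Lambda/L)$ scales remain. For each of them, (7), the bound $r<8\rho^2/L$, and Sudakov minoration (2) give

$$
\min\big\{r,\sqrt{rH(r)}\big\}\le\sqrt{CLr}+\min\big\{r,\sqrt{r\ln M(r)}\big\}\le C\rho .
$$

Summing these contributions proves the following theorem.

**Theorem 1.** *Let $\mathcal A$ have mistake bound $L$ for $\mathcal F$. On every sequence of instances and convex $1$-Lipschitz losses, Algorithm 1 satisfies*

$$
R(T)\le CL\int_0^{\sqrt\Delta}\sqrt{\ln M(s^2)}\,ds .
$$

*If $L\le T$, it also satisfies*

$$
R(T)\le C\,\Gamma(L,T)\,\rho(x_{1:T}).
$$

**Remark 2.** The algorithm never evaluates $\rho$ or $M$. Suppose that an oracle returns a function of $\mathcal F$ consistent with a given sample, or reports that none exists. The at most $(T+1)^v$ patterns on the observed instances can then be listed incrementally, and nets can be found by exhaustive search. In total, Algorithm 1 uses $(T+1)^{O(L)}$ real operations and calls to $\mathcal A$ and the oracle. The same oracle suffices to implement a learner with mistake bound $2^{O(\mathrm{Ldim}(\mathcal F))}$ (Assos et al., 2023; Kozachinskiy and Steifer, 2024). The cost is thus polynomial in $T$ for each fixed Littlestone class. We do not claim a cost polynomial in $L$.

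### 4.3 Empirical Covers Improve on Worst-Case Covers: A Motivating Example

Let $\mathcal F$ consist of the indicators of single positive integers, so that $L=1$. Suppose that the instance frequencies follow Zipf's law: point $i$ occurs $\lfloor n/i\rfloor$ times for $i\le n$, in any order. Then $T=\Theta(n\ln n)$ and $n\le\Delta\le2n$. The minimax bound and the second-order bound $\sqrt{L\Delta\ln T}$ are both of order $\sqrt T$.

Fewer than $2n/r$ points occur more than $r/2$ times, and the indicators of all other points are within distance $r$ of one another. Hence $M(r)\le1+2n/r$, and Theorem 1 gives

$$
R(T)\le C\int_0^{\sqrt{2n}}\sqrt{\ln(1+2n/s^2)}\,ds=O(\sqrt n)=O\big(\sqrt{T/\ln T}\big).
$$

By (1), this is optimal up to a constant even for a learner that knows the instances in advance.

## 5 Deriving Matching Lower Bounds via Elimination Tournaments

In this section, we show that the factor in Theorem 1 is optimal, and we determine its growth rate for each class.

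We use the random-label argument that connects sequence-dependent regret to decoupling (Foster et al., 2017). Let $y_t=(1+\epsilon_t)/2$, and let $x_t$ be any function of $\epsilon_{1:t-1}$. Since $|u-y_t|=y_t-\epsilon_tu$ on $[0,1]$ and $\mathbb E[\epsilon_t\hat y_t]=0$, every learner has expected regret $\mathbb E\max_f\sum_t\epsilon_tf(x_t)$. Therefore

$$
\mathbb E\max_{f\in\mathcal F}\sum_{t=1}^T\epsilon_tf(x_t)\le D(\mathcal F,T)\;\mathbb E\,\rho(x_{1:T}). \tag{9}
$$

The signs on the left also determine the instances, whereas $\rho$ is computed with fresh signs.

### 5.1 Elimination Tournaments

Fix positive integers $a,q,s$, and define

$$
b=a2^{q-1},\qquad\theta=sb,\qquad G_i=2^{a2^i},\qquad m_i=\frac{\theta^2}{a2^i}\qquad(0\le i<q).
$$

Each $m_i$ is an integer, and $m_i\ge a2^i$.

A *tournament* starts with an ordered list of $\prod_{i<q}G_i$ distinct points and runs the stages $i=q-1,\dots,0$ in this order. In stage $i$, each surviving point is presented $m_i$ times, in list order. Its stage score is the sum of the signs in these rounds. The list is then split into consecutive groups of size $G_i$, and the first point of highest stage score in each group survives. The last remaining point is the *champion*, and its total score is the sum of its stage scores.

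**Lemma 3.** *Tournaments have the following properties.*

1. *A tournament takes at most $s^216^b$ rounds and presents each point at most $2\theta^2/a$ times.*
2. *The expected total score of the champion is at least $cq\theta$.*
3. *Fix any outcomes of $L\ge a$ tournaments on disjoint sets of points. Draw fresh signs, and let $Z_x$ be their sum over the rounds that present $x$. Then $\mathbb E\max\{0,\max_xZ_x\}\le C\theta\sqrt{L/a}$.*

The proof is in Appendix B. The gain in part 2 is proportional to the number of stages $q$, while the bound in part 3 has no such factor.

### 5.2 The Optimal Factor for Every Dimension and Horizon

Let $\mathcal X$ be the tree of sequences of positive integers of length at most $L$, rooted at the empty sequence. For a leaf $z$, let $f_z(x)=1$ exactly when $x$ is a nonempty prefix of $z$. Let $\mathcal F_L$ be the class of these functions.

Each function has $L$ positive points, so memorizing positive examples gives mistake bound $L$. The VC dimension is one. Indeed, two incomparable nodes cannot both be positive, and a node cannot be positive unless its non-root ancestors are.

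Assume $a\le L$ and $Ls^216^b\le T$. The adversary runs a tournament among children of the root, then one among children of the champion, and so on. This produces champions $u_1,\dots,u_L$. It fills any remaining rounds with the root, on which every function vanishes. Evaluating the function $f_{u_L}$ and applying Lemma 3 gives

$$
\mathbb E\max_{f\in\mathcal F_L}\sum_t\epsilon_tf(x_t)\ge cLq\theta. \tag{10}
$$

Now fix any resulting sequence and draw fresh signs. A root-to-leaf path follows the champions for some number $k$ of steps and then contains at most one further presented point. Hence

$$
\rho\le\mathbb E\max_{0\le k\le L}\sum_{i\le k}Z_{u_i}+\mathbb E\max\Big\{0,\max_{x\ne\text{root}}Z_x\Big\}\le C\theta\sqrt{L/a}. \tag{11}
$$

Here the first expectation is at most $2\sqrt{2L\theta^2/a}$ by Doob's $L^2$ inequality, and the second is bounded by Lemma 3. Combining (9)–(11) yields

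$$
D(\mathcal F_L,T)\ge cq\sqrt{La}. \tag{12}
$$

It remains to choose the parameters. If $T\ge16L$, let $b_*=\lfloor\log_{16}(T/L)\rfloor\ge1$, so that $\Lambda\le7b_*$. Take

$$
s=1,\qquad a=\min\{L,b_*\},\qquad q=1+\lfloor\log_2(b_*/a)\rfloor .
$$

Then $b\le b_*$, so the tournaments fit in $T$ rounds. If $\Lambda\le L$, then $a\ge\Lambda/7$, and (12) is at least $c\sqrt{L\Lambda}$. If $\Lambda>L$, then $a\ge L/7$ and $q\ge\max\{1,\log_2(\Lambda/(7L))\}$, so (12) is at least $cL(1+\ln(\Lambda/L))$.

If $L\le T<16L$, then $\Lambda<4$ and $\Gamma(L,T)\le C\sqrt L$. In this case, the adversary starts at the root and presents the first child of its current node. It moves to that child if the label is $1$, and to the second child otherwise. After $L$ rounds, it pads with the root. The final leaf fits the first $L$ labels, so the left side of (9) is at least $L/2$. By (3), $\rho\le C\sqrt L$, and hence $D(\mathcal F_L,T)\ge c\sqrt L$.

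Together with Theorem 1, this proves the following theorem.

**Theorem 2.** *For all integers $1\le L\le T$,*

$$
c\,\Gamma(L,T)\le\sup_{\mathcal F:\ \mathrm{Ldim}(\mathcal F)\le L}D(\mathcal F,T)\le C\,\Gamma(L,T).
$$

*The lower bound holds for a class of VC dimension one that does not depend on $T$.*

**Remark 3.** Small additive terms do not remove the dependence on the horizon. Fix $L$ and $\gamma\in(0,1/2)$. For large $T$, take $b_*=\lfloor\gamma\log_{16}T\rfloor$ and $s=\lfloor\sqrt{T^{1-\gamma}/L}\rfloor$, with $a$ and $q$ defined as above. Then $a=L$ and $T^{1/2-\gamma}=o(\theta)$. By (10) and (11), even the weaker guarantee $R(T)\le D\rho+T^{1/2-\gamma}$ requires $D\ge cL\ln\ln T$ for all large $T$.

### 5.3 A Trichotomy for Individual Classes

The Littlestone dimension alone does not determine the factor for a given class. We need one more parameter, which measures how small the diameter can be on informative points.

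**Definition 2 (Disagreement Density).** Let $\kappa(\mathcal F)$ be the infimum of $\Delta_n/n$ over all $n\ge1$ and all sequences $x_1,\dots,x_n\in\mathrm{DIS}$.

When $\kappa=0$, the class behaves like the class of singletons on arbitrarily large sets. The following lemma, proved in Appendix C, makes this precise.

**Lemma 4.** *Suppose that $v<\infty$ and $\kappa(\mathcal F)=0$. For every $N$, there is a set $Y$ of $N$ points with two properties. Every $f\in\mathcal F$ differs from $f_0$ on at most $v$ points of $Y$. For each $x\in Y$, some $f\in\mathcal F$ differs from $f_0$ at $x$ and nowhere else in $Y$.*

**Theorem 3.** *Let $\mathcal F$ have finite VC dimension and at least two elements. As $T\to\infty$,*

$$
D(\mathcal F,T)=\begin{cases}
\Theta(1)&\text{if }\mathrm{Ldim}(\mathcal F)<\infty\text{ and }\kappa(\mathcal F)>0,\\
\Theta(\ln\ln T)&\text{if }\mathrm{Ldim}(\mathcal F)<\infty\text{ and }\kappa(\mathcal F)=0,\\
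\Theta(\sqrt T)&\text{if }\mathrm{Ldim}(\mathcal F)=\infty,
\end{cases}
$$

*with constants depending on $\mathcal F$. Algorithm 1 attains the rate in the first two cases.*

*Proof.* In the first case, let $n$ be the number of rounds with $x_t\in\mathrm{DIS}$. Then $\kappa n\le\Delta\le8\rho^2$. Theorem 1 and (3) give

$$
R(T)\le CL\sqrt{vn}\le CL\sqrt{v/\kappa}\,\rho .
$$

Applying (9) to a constant sequence in $\mathrm{DIS}$ shows that $D(\mathcal F,T)\ge1$.

In the second case, the upper bound is Theorem 1. For the lower bound, complement the function values, labels and predictions at every point where $f_0=1$. This preserves both the regret and $\rho$, so we may assume $f_0=0$. Let $T\ge16$, and take $Y$ from Lemma 4 with $N=T$. Run one tournament on points of $Y$, with $a=s=1$ and $q=1+\lfloor\log_2\lfloor\log_{16}T\rfloor\rfloor$. Fill the remaining rounds with distinct unused points of $Y$.

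Some function equals the indicator of the champion on $Y$, so the left side of (9) is at least $cq\theta$. Every function has at most $v$ positive points in $Y$, and each padding point occurs once. Lemma 3 therefore gives $\rho\le v(C\theta+1)$. Since $\theta\ge1$, it follows that $D(\mathcal F,T)\ge cq/v=\Omega(\ln\ln T)$.

In the third case, follow a shattered tree of depth $T$. Some function fits all the labels, so the left side of (9) is $T/2$. By (3), $\rho\le C\sqrt{vT}$, and so $D(\mathcal F,T)\ge c\sqrt{T/v}$. Conversely, always predicting $f_0(x_t)$ gives $R(T)\le\Delta\le\sqrt{T\Delta}\le\sqrt{8T}\,\rho$. ∎

**Remark 4.** Finite classes belong to the first case. Singletons on an infinite domain and indicators of affine hyperplanes in $\mathbb R^d$ belong to the second. Thresholds on the real line belong to the third. Finite VC dimension is necessary for the statement: for the class of all binary functions on an infinite domain, a separate adaptive learner at each point attains a constant factor.

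## 6 Related Work

The closest work is that of Foster et al. (2017), who posed the questions studied here, building on their framework for achievable adaptive rates (Foster et al., 2015). They show that no regret bound depending only on the instances can fall below the empirical Rademacher complexity. They also relate its achievability to martingale decoupling inequalities, for which see Cox and Veraar (2011). Their algorithms start from such an inequality, or from a Burkholder function that certifies it. We construct the learner directly, and (9) with Theorem 2 then gives a decoupling inequality for Littlestone classes with a constant of optimal order.

Worst-case regret is governed by sequential versions of Rademacher complexity and covering numbers (Rakhlin et al., 2015). Alon et al. (2021) and Block et al. (2021) use fractional covers and chaining to obtain sharp bounds of this kind. Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015) apply chaining to prediction using covers that are available in advance. Gofer et al. (2013) and Cohen and Mannor (2017) study adaptation to clusters of experts that emerge from the data. Our construction uses a mistake bound to make the logarithms of the realized packing numbers usable in a chaining argument.

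In transductive online learning, the instances are revealed beforehand. Cesa-Bianchi and Shamir (2011) give algorithms with Rademacher-type regret in this model. Hanneke et al. (2023) prove a trichotomy for its mistake bounds, and Chase et al. (2025) determine their optimal relation to the Littlestone dimension. The latter two works concern worst-case values. The factor $D(\mathcal F,T)$ compares the online and transductive models on each individual sequence, which leads to a different classification.

## 7 Conclusion

In this work, we determined how closely an online classifier can match the regret of a learner that knows the instances in advance. The optimal factor over classes of Littlestone dimension $L$ is of order $\Gamma(L,T)$, and each class of finite VC dimension has one of three growth rates. The upper bounds come from online covers controlled by empirical packing numbers, and the lower bounds come from elimination tournaments. The questions of Foster et al. (2017) for general real-valued classes remain outside our results, as does the identification of classes that admit an implementation polynomial in $L$.

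# Appendix

## A Proof of Proposition 1

We first bound the linear regret at one level and then combine the levels.

**Lemma 5 (One-Level Regret Bound).** *For every $k<m$ and $a\in\mathcal P_k\times\mathcal P_{k+1}$,*

$$
\sum_{t=1}^Tg_t(z_t^k-\delta_{a,t})\le3\min\big\{B_k,\sqrt{B_k\lambda_a}\big\}.
$$

*Proof.* Write $B=B_k$, $\lambda=\lambda_a$, $\eta=\eta_a$ and $Y=-\sum_tg_t\delta_{a,t}$. We have $B,\lambda\ge1$ and $\sum_t|\delta_{a,t}|\le B$. All weights stay positive, because each update multiplies them by a number in $[1/2,3/2]$.

By (4) and (5), $g_tz_t^k=\sqrt B\sum_{a'}(W_{a',t-1}-W_{a',t})$. The initial weights sum to at most one, so telescoping gives

$$
\sum_tg_t(z_t^k-\delta_{a,t})\le\sqrt B+Y-\sqrt B\,W_{a,T}. \tag{13}
$$

Since $Y\le B$, the right side is at most $\sqrt B+B\le2B$. It remains to bound it by $3\sqrt{B\lambda}$.

If $\sqrt{\lambda/B}>1/2$, then $B<2\sqrt{B\lambda}$, and so $\sqrt B+B\le3\sqrt{B\lambda}$. Otherwise, $\eta=\sqrt{\lambda/B}\ge1/\sqrt B$. The inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $\ln W_{a,T}\ge-\lambda+\eta Y-\eta^2B$. Hence

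$$
\sqrt B\,W_{a,T}\ge\frac{W_{a,T}}\eta\ge\frac{\ln W_{a,T}}\eta\ge Y-2\sqrt{B\lambda}.
$$

Substituting this into (13) proves the lemma. ∎

Next, we claim that every $u\in[0,1]$ satisfies

$$
\ell_t(\hat y_t)-\ell_t(u)\le\ell_t'\cdot(\hat y_t-u)\le g_t(z_t-u). \tag{14}
$$

The first inequality is convexity. The second is immediate when $\ell_t'\cdot(z_t-\hat y_t)\ge0$. Otherwise $g_t=0$, and either $z_t>1=\hat y_t$ with $\ell'_t<0$, or $z_t<0=\hat y_t$ with $\ell'_t>0$. In both cases, the middle expression is nonpositive.

By the triangle inequality, $p^k$ and $p^{k+1}$ disagree at most $B_k$ times. Thus $\delta_{a_k,t}=p_t^k-p_t^{k+1}$ for all $t$. Since $p_t^m=f_0(x_t)$,

$$
z_t-f(x_t)=\big(p_t^0-f(x_t)\big)+\sum_{k<m}\big(z_t^k-\delta_{a_k,t}\big).
$$

For $k\notin\mathcal K$, both $z_t^k$ and $\delta_{a_k,t}$ vanish in every round. Multiplying by $g_t$, summing over $t$, and applying (14) and Lemma 5 proves Proposition 1. ∎

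## B Proof of Lemma 3

The tournament resembles elimination procedures for best-arm identification (Even-Dar et al., 2006). Its visit counts follow the classical example $\{e_j/\sqrt{\ln(j+1)}\}$, on which the entropy integral exceeds the expected supremum.

*Part 1.* The number of points entering stage $i$ is

$$
N_i=\prod_{j\le i}G_j=2^{a(2^{i+1}-1)}\le4^{a2^i}\le4^b .
$$

A point whose last stage is $i$ is presented

$$
\sum_{j\ge i}m_j\le\frac{2\theta^2}{a2^i} \tag{15}
$$

times. The number of rounds is $\sum_iN_im_i\le4^b\cdot2s^2b^2\le s^216^b$, where we used $2b^2\le4^b$.

*Part 2.* The winning score of a given group in stage $i$ is the maximum of $G_i$ independent sums of $m_i$ signs. Apply (2) with $r=m_i$ to the indicators of the corresponding disjoint blocks of rounds. Since $m_i\ge\ln G_i$, the expected winning score is at least

$$
c\sqrt{m_i\ln G_i}=c\,\theta\sqrt{\ln2}.
$$

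In every stage, each position in the list is assigned a fixed block of rounds. The index of the stage-$i$ group that contains the champion is therefore a function of the signs in the stages played after stage $i$. It is independent of the stage-$i$ signs. Hence the champion's expected stage-$i$ score equals the expected winning score of a fixed group. Summing over the $q$ stages proves the claim.

*Part 3.* Put $\mu=L/a\ge1$. Across the $L$ tournaments, the number of points whose last stage is $i$ is at most

$$
L\,4^{a2^i}\le\exp\big((\mu+2)a2^i\big).
$$

By (15) and Hoeffding's inequality, each such point satisfies $\Pr(Z_x>u\theta)\le\exp(-u^2a2^i/4)$ for $u>0$. For $u\ge\sqrt{8(\mu+2)}$, a union bound gives

$$
\Pr\Big(\max_xZ_x>u\theta\Big)\le\sum_{i\ge0}e^{-2^iu^2/8}\le2e^{-u^2/8}.
$$

Integrating this tail bound yields

$$
\mathbb E\max\Big\{0,\max_xZ_x\Big\}\le\theta\Big(\sqrt{8(\mu+2)}+\int_0^\infty2e^{-u^2/8}\,du\Big)\le C\theta\sqrt\mu .\qquad∎
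$$

## C Proof of Lemma 4

We use the double-sampling argument of Vapnik and Chervonenkis (1971). Let $A_f=\{x:f(x)\ne f_0(x)\}$. This family of sets has VC dimension $v$. Since $\kappa=0$, for every $\delta>0$ there is a sequence in $\mathrm{DIS}$ with $\Delta_n\le\delta n$. Its empirical distribution $\nu$ has finite support and satisfies $\nu(A_f)\le\delta$ for all $f$.

Set $k=v+1$, and let $p$ be the probability that $k$ independent draws from $\nu$ lie in a common set $A_f$. We first show that $p\to0$ as $\delta\to0$.

Make $m=\lfloor1/(2\delta)\rfloor$ further draws. If the first $k$ draws lie in a common set, fix one such set. The further draws all avoid it with probability at least $1-m\delta\ge1/2$. Thus, with probability at least $p/2$, some $A_f$ contains exactly the first $k$ of the $m+k$ draws. By exchangeability, the same holds for every set of $k$ indices. Sauer's lemma bounds the number of index sets that can arise from one sample, so

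$$
\binom{m+k}{k}\frac p2\le(m+k+1)^v .
$$

Since $k=v+1$ and $m\to\infty$ as $\delta\to0$, we conclude that $p\to0$.

Now draw $N$ independent points $\xi_1,\dots,\xi_N$ from $\nu$. For each $x$ in the support of $\nu$, fix $f_x\in\mathcal F$ with $x\in A_{f_x}$, which is possible because $x\in\mathrm{DIS}$. The probability that some $v+1$ draws lie in a common $A_f$ is at most $\binom N{v+1}p$. The probability that $\xi_j\in A_{f_{\xi_i}}$ for some $i\ne j$ is at most $N^2\delta$.

For small $\delta$, these two bounds sum to less than one, so some sample avoids both events. Avoiding the second event also forces the draws to be distinct. The set $Y=\{\xi_1,\dots,\xi_N\}$ has both required properties. ∎
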